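# The Worst-Case Queue Length of CSMA Algorithms with Convergent Transmission Aggressiveness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive CSMA achieves the maximal throughput by steering the transmission aggressiveness (TA) of each link to a limit. We determine the worst-case time-average queue length of the best algorithm with convergent TA, in the idealized CSMA model with dummy packets. With $K$ links, load $1-\epsilon$ and nonnegative TA, it is $2^{(1+o(1))K/\epsilon}$ as $K\to\infty$, provided that $\epsilon$ is bounded away from 1 and $\ln(1/\epsilon)=o(K\ln K)$. The lower bound covers centralized algorithms that know the graph and the arrival rates. Allowing negative TA changes the exponent by at most a constant factor. On a fixed graph the optimal queue length is bounded by a power of $1/\epsilon$, but the worst-case power is $K^{(1/2+o(1))K}$. For large $K$ it is at least $2^{K/14}$ on some graphs of maximum degree at most 32. The upper bounds are attained by the algorithm of Jiang and Walrand with a modified gap term. The original gap term gives queues exponential in $1/\epsilon$ on three links.**

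***Index Terms*—Distributed scheduling, CSMA, queue-length lower bounds, heavy traffic, maximum entropy**

## I. Introduction

In adaptive CSMA [2], each link tunes its backoff rate by comparing its own arrivals with its own service. Jiang and Walrand [1] proved that, with suitable step sizes and adjustment periods, the log backoff rates (the TA's) converge for every strictly feasible load. Their algorithm also adds a "gap" term, intended to keep the queues small after convergence. We ask how small the queues can be made by changing the step sizes, the gap, or the whole update rule, as long as the TA's converge.

Let $K$ be the number of links and $1-\epsilon$ the load. Maximal-Weight Scheduling [4] has mean queue length polynomial in $K$ and $1/\epsilon$. For CSMA, polynomial bounds hold at low load on bounded-degree graphs [7]. For general graphs, the positive recurrence proof of [3] uses periods of length $\exp(\Theta((K^2/\epsilon)\ln(K/\epsilon)))$, where $\epsilon$ is an additive slack.

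The closest lower bounds are those of Bouman, Borst and van Leeuwaarden [5]. For fixed backoff rates on a complete partite graph with largest part $M$, they obtain queues of order at least $\epsilon^{-(M-1)}$. Toric grids are treated in [6]. These bounds are at most $\exp(O(K\ln(1/\epsilon)))$ in heavy traffic. The hardness results of [8] cover more algorithms, but rest on complexity assumptions.

We show the following for algorithms with convergent TA.

(i) At any fixed load, with nonnegative TA, the worst-case queue length is $2^{(1+o(1))K/\epsilon}$. The same law holds whenever $\epsilon\to0$ with $\ln(1/\epsilon)=o(K\ln K)$, so the queues can be doubly exponential in $K$.

(ii) As $\epsilon\to0$ on a fixed graph, the worst-case power of $1/\epsilon$ is $K^{(1/2+o(1))K}$. It can be exponential in $K$ even with bounded degree.

(iii) The algorithm of [1], with gap constant $c$, is within a factor $1+c/\ln2$ of the optimal exponent in (i). In heavy traffic it is exponentially suboptimal, and a different gap term repairs this.

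The proofs bound the parameters of maximum-entropy distributions. Upper bounds of order $K/\epsilon$ on such parameters are known [3], [9]. Straszak and Vishnoi [10] gave bounds logarithmic in $1/\epsilon$, and we use their cone decomposition. They also used the matrices of Alon and Vũ [12] to force large parameters for general integer point sets. Franks and Reichenbach [11] gave exponentially large examples for array scaling. Here the support must consist of the independent sets of a graph, and the bound must hold for every TA vector that serves the traffic.

Section II gives the model. Section III proves (i), Section IV proves (ii), and Section V proves (iii). Section VI concludes, and the longer proofs are in the appendices.

## II. Basic Model and Problem Statement

### A. Network and CSMA Model

We use the model of [1]. The links are the vertices of a conflict graph $G$. We identify an independent set (IS) with its indicator vector. The convex hull $\bar{\mathcal C}$ of the IS's is the set of *feasible* vectors, and it is closed under decreasing coordinates toward 0. A vector $\lambda>0$ has *load at most* $1-\epsilon$ if $\lambda/(1-\epsilon)\in\bar{\mathcal C}$.

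In each unit slot, independently of the past, link $k$ receives fluid at rate 1 with probability $\lambda_k$, and nothing otherwise. An idle link with no active neighbor becomes active at rate $e^{r_k(t)}$, where $r_k(t)$ is its TA. An active link becomes idle at rate 1. While active it serves its queue $Q_k$ at rate 1, sending dummy packets if the queue is empty.

For constant $r$, the set $X$ of active links has stationary law and service rates
$$\pi(x)=\frac{e^{r\cdot x}}{Z(r)},\qquad Z(r)=\sum_x e^{r\cdot x},\qquad s_k(r)=\sum_x x_k\pi(x).\tag{1}$$

### B. Queue-length Objective

A *policy* is any nonanticipating, locally bounded process $r(t)$. It may be centralized and may depend on $G$ and $\lambda$. It is *convergent* if $r(t)$ has a finite, possibly random, limit almost surely. We consider two cases:

- In the *nonnegative case*, the admissible limits are the vectors $r\ge0$, as in [1].
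- In the *signed case*, every real vector is admissible.

Let $\overline Q$ and $\underline Q$ be the limsup and liminf of $t^{-1}\int_0^t\sum_kQ_k(u)\,du$. Define
$$q(G,\epsilon)=\sup_\lambda\ \inf_{\text{policies}}\ \operatorname{ess\,sup}\overline Q,\qquad q(K,\epsilon)=\max_{G\text{ with }K\text{ links}}q(G,\epsilon).$$
Here $\lambda$ has load at most $1-\epsilon$, and the policies are convergent with nonnegative limit. Write $q^\pm\le q$ for the same quantities in the signed case. All our lower bounds in fact hold for $\underline Q$ almost surely.

## III. The Queue Length of Convergent CSMA

### A. Ideas behind the Bounds

Among the distributions that serve $\lambda$, adaptive CSMA seeks the one of maximal entropy. The entropy is at most $K\ln2$, and this leads to $\ln Z\le K\ln2/\epsilon$.

To force equality, we build a graph with two kinds of schedules. Those of the first kind are needed to carry the load. Those of the second kind are less efficient by a factor of about $1-\epsilon$, but they leave almost all links free and so gain entropy close to $K\ln2$. The first kind can compete only if $\epsilon\ln Z$ makes up for this gain.

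Large values of $Z$ are turned into long queues by the next lemma. It adapts the bottleneck bound of [5, Proposition 5.1] to convergent policies.

**Lemma 1:** Consider a convergent policy with limit $r$, and a link $z$ with at least one neighbor. Under (1), let $\phi$ be the probability that some neighbor of $z$ is active, and $\nu$ the probability that exactly one is. Almost surely, $\underline Q=\infty$ unless $s(r)\ge\lambda$, and
$$\underline Q\ge\frac{\lambda_z\phi^2}{8\nu}-\frac12 .$$

The proof is in Appendix VII-A.

### B. TA Adjustment Algorithm

A *gap function* is a continuous nonincreasing $h:[0,\infty)\to(0,1]$ with $c_h:=\sup_x xh(x)<\infty$.

**Algorithm A:** Start from $r(0)=0$. Period $i$ has length $i$, and $\alpha(i)=1/[(i+1)\ln(i+1)]$. At the end of period $i$, link $k$ sets
$$r_k(i)=\big[r_k(i-1)+\alpha(i)\big(\lambda_k'(i)-s_k'(i)+h(r_k(i-1))\big)\big]_+,$$
where $\lambda'_k(i)$ and $s'_k(i)$ are its empirical arrival rate and its fraction of active time in that period.

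Algorithm 1 of [1] uses $h(x)=\min\{c/x,\bar w\}$ with small constants $c,\bar w>0$. We also use
$$h_\gamma(x)=\gamma^2e^{-\gamma x},\qquad 0<\gamma\le1,$$
for which $c_h\le\gamma$.

**Proposition 1:** Let $\lambda$ have load at most $1-\epsilon$. Algorithm A converges almost surely to a deterministic $r^*\ge0$ with $s_k(r^*)\ge\lambda_k+h(r_k^*)$ for all $k$. With $Z=Z(r^*)$,
$$\epsilon\ln Z\le K(\ln2+c_h),\tag{2}$$
$$\overline Q\le 15K^2Z(1+\ln Z)/h(\ln Z)^2\quad\text{a.s.}\tag{3}$$
If $h=h_\gamma$, then also
$$\ln Z\le K\ln2+\gamma^{-1}K^{K/2+2}\ln(2^{K+1}/\epsilon).\tag{4}$$

The proof is in Appendix VII-D. Our main result shows that the exponent given by (2) and (3) is optimal when $c_h$ is small.

**Theorem 1:** Let $K\to\infty$, with $\epsilon=\epsilon(K)$ bounded away from 1.

(i) If $\ln(1/\epsilon)=o(K\ln K)$, then
$$\log_2q(K,\epsilon)=(1+o(1))\,K/\epsilon .$$

(ii) If $\epsilon\ge K^{-\beta K}$ for a constant $\beta<1/2$, then $\ln q(K,\epsilon)$ and $\ln q^\pm(K,\epsilon)$ are both $\Theta(K/\epsilon)$.

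*Remark:* By (3) and (4), the conclusion of (ii) fails for $\epsilon=K^{-\beta K}$ with $\beta>1/2$.

### C. Some Notation and Two Constructions

An *instance* is a graph $H$ with a feasible vector $\mu>0$ such that $t\mu$ is infeasible for every $t>1$. In particular $\sum_k\mu_k\ge1$. The instance is *$(\epsilon,W)$-hard* if
$$r\text{ admissible and }s(r)\ge(1-\epsilon)\mu\quad\Longrightarrow\quad\ln Z(r)\ge W.$$
Hardness is preserved when $\epsilon$ decreases. For $\theta\in(0,1)$, put $\ell=\ln2$ in the nonnegative case and $\ell=-\ln(1-\theta)$ in the signed case.

The first construction handles constant $\epsilon$.

**Lemma 2:** Fix $\epsilon\in(0,1)$, $\theta\in(0,1-\epsilon)$ and $\eta>0$. For all large $n$, there is an $(\epsilon,W)$-hard instance with at most $n$ links and $\epsilon W\ge(1-\eta)(1-\theta)\ell n$.

The proof is in Appendix VII-B.

The second construction decreases $\epsilon$ while almost preserving $\epsilon W$. A *block matrix* of order $b$ and gain $g\ge2$ is a $b\times(b+1)$ matrix $M$ with these properties:

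- Its entries are in $\{0,\pm1\}$, and no column contains both signs.
- Its kernel is spanned by a vector $y=(y_0,\dots,y_b)$ with $1=y_0\le y_j\le y_b=g$ for all $j$.

Then $M$ has rank $b$, no column is zero, and every row contains both signs. Deleting any column leaves an invertible integer matrix. By Cramer's rule and Hadamard's inequality, the absolute row and column sums of its inverse are at most $\Lambda:=b^{b/2+1}$, and $g\le\Lambda$.

One example is the *doubling matrix*
$$M=\begin{pmatrix}1&0&-1&0\\0&1&-1&0\\1&1&0&-1\end{pmatrix},\qquad y=(1,1,1,2).$$

For larger gains we use the theorem of Alon and Vũ [12]: there are invertible $n\times n$ matrices $A$ with entries in $\{0,1\}$ such that some entry $(A^{-1})_{ij}$ has absolute value $n^{(1/2-o(1))n}$. The kernel of $[A\mid e_j]$ is spanned by $(A^{-1}e_j,-1)$. Delete the columns where this vector vanishes, negate those where it is negative, keep a row basis, and reorder the columns. This gives a block matrix with
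$$b\le n,\qquad g=n^{(1/2-o(1))n}.\tag{5}$$

Given $M$, an integer $m\ge4$ and $\eta\in(0,1/2]$, the *amplifier* is the following graph.

- It has *chain links* $0,1,\dots,mb$. For $1\le l\le m$, block $l$ consists of the links $(l-1)b+j$, $0\le j\le b$, which correspond to the columns of $M$. Two chain links conflict iff they lie in a common block and their columns there have opposite signs. Write $v=0$ and $o=mb$.
- It has a clique of *selectors* $t_*$ and $t_{ij}$, for $1\le i\le b$ and $j\in\{0,1,2\}$.
- The selector $t_*$ conflicts with every chain link except $v$ and $o$.
- The selector $t_{ij}$ conflicts with every chain link except those that lie in a block $l\equiv j\pmod3$ at a column where row $i$ is nonzero.

Call a maximal IS that contains a selector *full*. Blocks that are congruent modulo 3 are disjoint and do not conflict. So a full set is either $\{t_*,v,o\}$, or consists of some $t_{ij}$ together with the positive or the negative part of row $i$ in each block $l\equiv j$.

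Let $\mu$ be the mean of the following random full set. With probability $1-\eta$ take $\{t_*,v,o\}$. Otherwise take a uniform $t_{ij}$ and choose the parts by fair coins. The selector rates sum to 1, so this defines an instance.

Give chain link $(l-1)b+j$ the weight $a_{(l-1)b+j}=g^{l-1}y_j\ge1$. Let $\Gamma$ be the largest weight of an IS of chain links. Then
$$g^m\le\Gamma\le2(b+1)g^m.$$
Finally, put $\delta=\eta/(500b^2\Lambda^2)$.

We will use the following property.

**(P)** Every link has a non-neighbor, other than itself, in the last three blocks.

For selectors this follows from the definition. For a chain link in block $m$ take link $(m-3)b$, and for any other chain link take $o$.

**Lemma 3:** Let $\epsilon\Gamma\le\delta$, and let $r$ be any real TA vector on the amplifier with $s(r)\ge(1-\epsilon)\mu$. Then:

(a) The probability that no neighbor of $v$ is active is at most $(1-\epsilon)\mu_v+\epsilon\Gamma$.

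(b) $r_v\ge\ln(1/(4\epsilon\Gamma))$.

(c) $r_k\ge a_k(r_v-1)$ for every chain link $k$.

The proof is in Appendix VII-C.

### D. Proof of Theorem 1

The upper bounds follow from (2) and (3) with $h=h_{1/K}$, which give
$$\ln q(K,\epsilon)\le(K\ln2+O(\ln K))/\epsilon$$
for all $\epsilon$. For the lower bounds, we first combine the two constructions by graph substitution [15]. We then add a link that starves.

**Lemma 4:** Let $(H,\mu')$ be $(\epsilon',W)$-hard, with $\epsilon'\le\delta$ and $W\ge2$. Replace the link $v$ of an amplifier by $H$, so that every link of $H$ inherits the neighbors of $v$. Give $H$ the rates $\mu_v\mu'$. The resulting instance is $(\epsilon,\Gamma(W-2))$-hard for $\epsilon=(1-\eta)^2\epsilon'/\Gamma$. Moreover, every admissible $r$ serving $1-\epsilon$ times its rates has $r_k\ge W-2$ on the remaining chain links.

*Proof:* The new rates are feasible and the selector rates still sum to 1, so we have an instance. Take such an $r$. Let $Z_H$ be the partition function of its restriction to $H$, and set $r_v=\ln(Z_H-1)$. Declare $v$ active when some link of $H$ is active. This maps the stationary law to the law (1) on the amplifier, with the same $Z$.

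Conditioned on $v$ being active, the service rates on $H$ are feasible and dominate $(1-\epsilon)\mu_v\mu'/s_v$. Since $(H,\mu')$ is an instance, $s_v\ge(1-\epsilon)\mu_v$. So Lemma 3 applies.

Conditioned on no neighbor of $v$ being active, $X\cap H$ has the law (1) of $H$ alone. By Lemma 3(a), its service rates are at least
$$\frac{(1-\epsilon)\mu_v}{(1-\epsilon)\mu_v+\epsilon\Gamma}\,\mu'\ge(1-\epsilon')\mu',$$
because $(1-\epsilon)\mu_v\ge(1-\eta)^2$. Hence $\ln Z_H\ge W$ and $r_v\ge W-1$. Lemma 3(c) gives $r_k\ge a_k(W-2)$ on the chain. Summing over an IS of weight $\Gamma$ gives $\ln Z\ge\Gamma(W-2)$. ■

**Lemma 5:** Fix $\epsilon_1\in(0,1)$, $\theta\in(0,1-\epsilon_1)$, $\beta\in(0,1/2)$ and $\eta'>0$. For all large $n$ and all $\epsilon\in[n^{-\beta n},\epsilon_1]$, there is an $(\epsilon,W)$-hard instance with at most $n$ links and
$$\epsilon W\ge(1-2\beta-\eta')(1-\theta)\ell n.$$

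*Proof:* Fix a small $\eta\le\min\{\epsilon_1,1/2\}$. Given a block matrix and a target $\epsilon$, let $m$ be the largest integer with $8(b+1)g^m\epsilon\le\delta$.

If $m\ge4$, Lemma 4 reduces the task to the target $\epsilon'=\epsilon\Gamma/(1-\eta)^2\le\delta$. If $m<4$, do nothing and put $\epsilon'=\epsilon$. In both cases
$$\frac{\delta}{8(b+1)g^4}\le\epsilon'\le\epsilon_1,$$
and the reduction uses at most $b\ln(1/\epsilon)/\ln g+3b+2$ links.

Apply this reduction first with the matrix (5) of parameter $\lfloor n/\ln^2n\rfloor$. It uses at most $(2\beta+o(1))n$ links and leaves a target with $\ln(1/\epsilon')=O(n/\ln n)$. Apply it again with the doubling matrix. This uses $o(n)$ links and leaves a target in $[\epsilon_0,\epsilon_1]$, where $\epsilon_0>0$ depends only on $\eta$.

Round this target up, by a factor at most $1+\eta$, to a point of a fixed finite subset of $[\epsilon_0,\epsilon_1]$. Apply Lemma 2 with the remaining links. Each use of Lemma 4 multiplies $\epsilon W$ by $(1-\eta)^2(1-o(1))$, so a small enough $\eta$ gives the claim. ■

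Now let $H'$ be a graph with fewer than $K$ links and a feasible $\mu>0$ with $\sum_k\mu_k\ge1$. Add a link $z$ that conflicts with all of $H'$, and set
$$\lambda_z=(1-\epsilon)\eta,\qquad\lambda_k=(1-\epsilon)(1-\eta)\mu_k\quad(k\in H').\tag{6}$$
The load is at most $1-\epsilon$. Here and below we reach exactly $K$ links by adding isolated links, which do not affect the law (1) on the others.

By Lemma 1 we need only consider limits with $s(r)\ge\lambda$. Conditioning on $z$ being idle shows that the service rates of $H'$ alone satisfy
$$s_k^{H'}(r)=\frac{s_k(r)}{1-s_z(r)}\ge\Big(1-\frac{\epsilon}{1-\eta}\Big)\mu_k.\tag{7}$$
Suppose that (7) forces $\ln Z_{H'}\ge r_k+D$ for every $k\in H'$. Then $\nu\le Ke^{-D}$, while $\phi\ge\max_{k\in H'}\lambda_k\ge(1-\epsilon)(1-\eta)/K$. Lemma 1 gives
$$\underline Q\ge\frac{\eta(1-\eta)^2(1-\epsilon)^3}{8K^3}\,e^D-\frac12.\tag{8}$$

*Part (i).* Fix an integer $L\ge2$ and small $\eta,\eta',\theta,\beta>0$. Let $H'$ consist of $L$ disjoint copies of an $(\epsilon/(1-\eta),W)$-hard instance from Lemma 5, with $n=\lfloor(K-1)/L\rfloor$.

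By (7), each copy has partition function at least $e^W$. A link belongs to only one copy, so (8) holds with
$$D=(L-1)W\ge(1-o(1))\Big(1-\frac1L\Big)(1-\eta)(1-2\beta-\eta')(1-\theta)\frac{\ell K}{\epsilon}.$$
In the nonnegative case $\ell=\ln2$, and the other factors can be made arbitrarily close to 1.

*Part (ii).* Work in the signed case. Let $\Gamma$ and $\delta$ be the constants of the doubling amplifier with $m=4$ and $\eta=1/2$. If $8\Gamma\epsilon>\delta$, then $\epsilon$ is bounded below, and the construction of part (i) gives $D=\Omega(K/\epsilon)$.

Otherwise, Lemma 5 with a slightly larger $\beta$ gives an $(8\Gamma\epsilon,W)$-hard instance on at most $K-O(1)$ links, with $W=\Omega(K/\epsilon)$. Substitute it into this amplifier to obtain $H'$, and use (6) with $\eta=1/2$. By (7), Lemma 4 and (P), every link of $H'$ has a non-neighbor with TA at least $W-2$. So (8) holds with $D=W-2$. ■

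### E. Algorithms with Bounded TA

Reference [1] also caps the TA at $r_{max}$, and shows that the supported region approaches the capacity region as $r_{max}\to\infty$. We obtain the worst-case rate of approach.

**Corollary 1:** Under the assumptions of Theorem 1(i), consider the least $r_{max}$ such that, on every $K$-link graph, every $\lambda$ of load at most $1-\epsilon$ satisfies $s(r)\ge\lambda$ for some $r\in[0,r_{max}]^K$. It equals $(1+o(1))K\ln2/\epsilon$.

*Proof:* For the upper bound, use $r_k^*\le\ln Z$ and (2) with $h=h_{1/K}$. In the construction of part (i), $s(r)\ge\lambda$ implies $e^{r_z}\ge\lambda_zZ_{H'}\ge\lambda_ze^{LW}$. ■

## IV. Heavy Traffic on a Fixed Graph

### A. General Conflict Graphs

**Theorem 2:** (i) For every $K$ there is $C_K$ such that $q(K,\epsilon)\le C_K\,\epsilon^{-4K^{K/2+2}}$ for all $\epsilon\in(0,1)$.

(ii) There are $K$-link graphs $G$ and exponents $\kappa=K^{(1/2-o(1))K}$ such that $q^\pm(G,\epsilon)\ge\epsilon^{-\kappa}$ for all sufficiently small $\epsilon$, depending on $K$.

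*Proof:* For (i), take $h=h_1$. Then (3) gives $\overline Q\le15K^2Z^4$, and (4) bounds $Z$.

For (ii), take the matrix (5) with $n=\lfloor K/\ln K\rfloor$. Let $H'$ be its amplifier with $m=\lfloor K/n\rfloor-4$ and $\eta=1/2$. For large $K$ it has fewer than $K$ links. Add $z$ as in (6).

For small $\epsilon$, (7) and Lemma 3(b), (c) give $r_k\ge a_k(\ln(1/\epsilon)-O_K(1))$ on the chain. The links in the last three blocks have $a_k\ge g^{m-3}$. By (P), (8) holds with
$$D=g^{m-3}\big(\ln(1/\epsilon)-O_K(1)\big).$$
Take $\kappa=g^{m-3}/2=K^{(1/2-o(1))K}$. ■

### B. Conflict Graphs of Bounded Degree

The selectors and the link $z$ have many neighbors. They can be made local while keeping the exponent exponential in $K$.

**Theorem 3:** For all large $K$, there is a $K$-link graph $G$ of maximum degree at most 32 such that
$$q^\pm(G,\epsilon)\ge\epsilon^{-2^{K/14}}\qquad\text{for all }\epsilon\le2^{-K}.$$

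*Proof:* Start from the doubling amplifier with $m=\lfloor(K-2)/13\rfloor$ and $\eta=1/2$. It has ten selectors, and $\mu_k\ge1/36$ for all $k$.

Replace the selector clique by $m$ cliques $T_1,\dots,T_m$, each holding one copy of every selector. The copy of $t$ in $T_l$ also conflicts with:

- the copies of all other selectors in $T_{l-1}$ and $T_{l+1}$;
- the links of block $l$ with which $t$ conflicted.

Add a link $z$ that conflicts with blocks $m-2$ and $m$, and with $T_{m-2}$ and $T_m$. There are $13m+2$ links, and each has degree at most $9+18+4+1=32$.

An IS that meets every $T_l$ uses the same selector throughout and excludes $z$. These IS's correspond exactly to the IS's of the amplifier that contain a selector. Give each link other than $z$ the rate $(1-2\epsilon)\mu_k$ of its original, and put $\lambda_z=\epsilon$. The load is at most $1-\epsilon$.

Suppose $s(r)\ge\lambda$. The event $E$ that $X$ meets every $T_l$ has probability at least $1-2m\epsilon$. So the service rates conditioned on $E$ are at least $(1-73m\epsilon)\mu$.

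On the original amplifier, keep the chain TA's and give each selector the sum of the TA's of its copies, plus a common constant. As this constant grows, the law (1) tends to the above conditional law. So for a large constant, the service rates are at least $(1-74m\epsilon)\mu$.

For large $K$ we have $74m\epsilon\Gamma\le\epsilon^{2/3}\le\delta$. Lemma 3 then gives $r_k\ge\frac12a_k\ln(1/\epsilon)$ on the chain.

Let $o'$ be link $3m-7$, which lies only in block $m-2$. If exactly one neighbor of $z$ is active, then $o$ or $o'$ can be added to $X$. Adding a link $k$ is injective and multiplies the probability by $e^{r_k}$. Therefore
$$\nu\le e^{-r_o}+e^{-r_{o'}}\le2\epsilon^{2^{m-4}}.$$
Since $\phi\ge1-2\epsilon$ and $\lambda_z=\epsilon$, Lemma 1 completes the proof. ■

## V. The Choice of the Gap

**Proposition 2:** Use Algorithm A with the gap $h(x)=\min\{c/x,\bar w\}$ of [1], where $c>0$ and $\bar w\in(0,1]$ are fixed.

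(i) On every graph, at load at most $1-\epsilon$, almost surely
$$\ln\overline Q\le(\ln2+c)K/\epsilon+O(\ln(2K/\epsilon)).$$

(ii) On the path $1-2-3$ with $\lambda_k=(1-\epsilon)/2$ and $\epsilon<\min\{\bar w,1/2\}$, almost surely
$$\underline Q\ge e^{c/\epsilon}/1024-1/2.$$

*Proof:* Part (i) follows from (2) and (3), since $c_h=c$.

For (ii), $s_1+s_2\le1$ and Proposition 1 give $h(r_1^*)\le\epsilon$. Hence $r_1^*\ge c/\epsilon$, and likewise $r_3^*\ge c/\epsilon$. Apply Lemma 1 to $z=2$. Comparing the states $\{1\}$ and $\{3\}$ with $\{1,3\}$ gives $\nu\le2e^{-c/\epsilon}$, while $\phi,\lambda_2\ge1/4$. ■

*Remark:* For a fixed $\gamma$, the gap $h_\gamma$ needs no knowledge of $K$, $G$ or $\lambda$. By Proposition 1, its queues are bounded by a polynomial in $1/\epsilon$ on every graph. It also comes within a factor $1+O(\gamma)$ of the exponent in Theorem 1(i).

## VI. Conclusion

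We have determined the leading term of the logarithm of the worst-case queue length of CSMA with convergent nonnegative TA. At a fixed load, no convergent rule of this kind improves the exponent of [1] by more than the factor $1+c/\ln2$. In heavy traffic, changing the gap term replaces exponential growth by polynomial growth, but the worst-case degree is necessarily $K^{(1/2+o(1))K}$.

The lower bounds use convergence and the dummy-packet model. They do not cover constant step sizes or queue-based rules whose TA keeps fluctuating. We also leave open the exact constant in the signed case, and whether the order $K/\epsilon$ in Theorem 1 is attained with bounded degree.

## VII. Appendices

### A. Proof of Lemma 1

The transition rates are bounded along almost every path. By the martingale strong law, the number of jumps between any two states up to time $t$ differs from its integrated intensity by $o(t)$. The numbers of entrances to and exits from a state differ by at most 1.

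So every limit point of the occupation frequencies solves the balance equations for the limit $r$. The frequencies therefore converge to $\pi$, and the jump frequencies converge to the stationary flows. If $s_k(r)<\lambda_k$, then $Q_k$ grows linearly.

Let $B$ be the set of states in which some neighbor of $z$ is active. It is occupied a fraction $\phi$ of the time, and it is left, hence entered, with frequency $\nu$. Put $\tau=\phi/(2\nu)$. The set $E$ of times $t$ such that $X\in B$ throughout $[t-\tau,t]$ has lower density at least $\phi-\nu\tau=\phi/2$.

Let $\Delta(t)$ be the amount arriving at $z$ in $[t-\tau,t]$, and put $u=\lambda_z\tau$. For $t\in E$ we have $Q_z(t)\ge\Delta(t)$. Thus, for all $t\ge\tau$,
$$Q_z(t)\ge\frac u2\mathbf 1_E(t)-\Big(\frac u2-\Delta(t)\Big)_+\ge\frac u2\mathbf 1_E(t)-\frac{(\Delta(t)-u)^2}{2u}.$$

The variable $\Delta(t)$ has mean $u$ and variance at most $u$. By the strong law for the arrivals, the last term has time average at most $1/2$. This holds simultaneously for all rational $\tau$, and by continuity for all $\tau>0$, so $\tau$ may be random. Hence $\underline Q\ge u\phi/4-1/2$. ■

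### B. Proof of Lemma 2

*Construction.* Put $\rho=1-\epsilon$. Choose a small $\xi>0$, then an integer $d$ with $(1-\xi^2)^d\le\xi$, and then a large integer $J$. Set
$$R=\lfloor\rho J/(1+\xi)\rfloor,\qquad R_0=\lceil\theta R/\rho\rceil\le R.$$
We may assume $J-d\ge R\ge1$ and $\xi^2J\ge1$. None of these parameters depends on $n$. The graph has two kinds of links.

- *Cells* $(i,j)$, for $1\le i\le R$ and $1\le j\le J$. Two cells conflict iff they differ in both row and column. So the active cells always lie in one row or one column.
- *Reservoir links*, which do not conflict with each other. Each has a label in $\{1,\dots,J\}^d$, and every label is used equally often. A reservoir link conflicts with $(i,j)$ iff $i>R_0$ and $j$ occurs in its label.

We can take $n_1=n-O(1)$ reservoir links.

Choose a uniform row $i$, and add the whole reservoir if $i\le R_0$. The mean $\mu$ of this IS is $1/R$ on the cells and $R_0/R$ on the reservoir. The cell rates sum to $J$, which is the maximum possible, so this is an instance.

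Let $r$ be admissible with $s(r)\ge\rho\mu$. Put $u_k=\ln(1+e^{r_k})>0$ and $u(S)=\sum_{k\in S}u_k$. Summing over the subsets of an IS $I$ gives $u(I)\le\ln Z$. Every reservoir link has $u_k\ge\ell$. This is immediate if $r_k\ge0$, and in the signed case it follows from $\theta\le s_k\le1-e^{-u_k}$.

*Columns.* Column $j$, together with the reservoir links whose labels avoid $j$, is an IS. Summing over $j$ gives
$$J\ln Z\ge u(\text{cells})+(J-d)\,u(\text{reservoir}).\tag{9}$$

*Rows.* Let $Y_i$ be the number of active cells in row $i$. Then $EY_i\ge\rho J/R\ge1+\xi$. Call row $i$ *good* if $P(Y_i\ge2)\le1/(2\xi J)$. The events $\{Y_i\ge2\}$ are disjoint, so the number $R'$ of good rows is at least $R-2\xi J$. For a good row,
$$\xi\le E(Y_i-1)\le\xi^2J\,P(Y_i\ge2)+J\,P(Y_i>\xi^2J),$$
and hence $P(Y_i>\xi^2J)\ge\xi/(2J)$.

So there is a subset $S_i$ of row $i$, with $|S_i|>\xi^2J$, that is exactly the set of active cells with probability at least $\xi/(J2^{J+1})$. Let $B_i$ be the set of reservoir links with no neighbor in $S_i$. That probability equals $\exp(\sum_{k\in S_i}r_k+u(B_i))/Z$. Therefore
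$$\ln Z\le u(\text{row }i)+u(B_i)+O(1),\tag{10}$$
with a constant independent of $n$ and $r$. If $i>R_0$, then $|B_i|\le(1-\xi^2)^dn_1\le\xi n_1$.

*Comparison.* Let $m_k\le R$ be the number of good rows $i$ with $k\in B_i$. Then $\sum_km_k\le(R_0+\xi R)n_1$. Subtract the sum of (10) over the good rows from (9):
$$(J-R')\ln Z\ge\sum_{k\in\text{reservoir}}(J-d-m_k)u_k-O(1).$$
Every coefficient $J-d-m_k$ is nonnegative, so each $u_k$ can be replaced by $\ell$. This gives
$$(J-R+2\xi J)\ln Z\ge(J-d-R_0-\xi R)\,\ell n_1-O(1).$$
After division by $J$, the two factors in parentheses tend to $\epsilon$ and $1-\theta$, as $J\to\infty$ and then $\xi\to0$. ■

### C. Proof of Lemma 3

Put $\zeta=\epsilon\Gamma\ge\epsilon$. Since $My=0$, the positive and negative parts of a row have equal weight in each block. We can therefore give each selector a weight $a_t\ge0$ such that every full set has weight exactly $\Gamma$. Every IS then has weight at most $\Gamma$, and $a\cdot\mu=\Gamma$. Hence
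$$\sum_ka_k\big(s_k-(1-\epsilon)\mu_k\big)+E[\Gamma-a\cdot X]=\zeta,\tag{11}$$
and all terms on the left are nonnegative.

If a chain link can be added to $X$, then $\Gamma-a\cdot X\ge1$. When no neighbor of $v$ is active, either $v$ is active or it can be added. As $a_v=1$, (11) proves (a).

Equation (11) also gives $|s_k-\mu_k|\le\zeta$ on the chain. It shows that $X$ contains a selector without being full with probability at most $\zeta$. Because the selectors form a clique with $\sum_t\mu_t=1$, no selector is active with probability at most $\epsilon$, and $\sum_t|s_t-\mu_t|\le2\epsilon$. Writing $\sigma_t=P(X\text{ is full},\,t\in X)$, we obtain
$$P(X\text{ is not full})\le2\zeta,\qquad\sum_t|\sigma_t-\mu_t|\le3\zeta.\tag{12}$$
Part (b) follows from
$$e^{r_v}=\frac{\pi(\{t_*,v,o\})}{\pi(\{t_*,o\})}\ge\frac{1-\eta-3\zeta}{\zeta}\ge\frac1{4\zeta}.$$

For (c), we first show that the two parts of each row are used almost equally often. Let $P^\pm_{li}$ be the probability that $X$ is full, contains $t_{i,\,l\bmod3}$, and uses the positive (respectively negative) part in block $l$. Put
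$$d_{li}=P^+_{li}-P^-_{li},\qquad f_l=M^Td_l=(f_{l0},\dots,f_{lb}).$$
For a chain link $k$, let $F_k$ be the sum of the one or two entries $f_{lj}$ that correspond to $k$. There are coefficients $\omega_{kt}\in\{0,\frac12,1\}$ such that
$$P(X\text{ is full},\,k\in X)=\sum_t\omega_{kt}\sigma_t+\frac{F_k}2,\qquad\mu_k=\sum_t\omega_{kt}\mu_t.$$
By (12), $|F_k|\le2(\zeta+2\zeta+3\zeta)=12\zeta$.

Also $y\cdot f_l=(My)\cdot d_l=0$. Since $g\ge2$ and $y_j\le g$,
$$|f_{lb}|\le\tfrac12|f_{l0}|+12(b-1)\zeta,\qquad|f_{l+1,0}|\le|f_{lb}|+12\zeta.$$
Starting from $|f_{10}|\le12\zeta$, induction gives $|f_{l0}|\le24b\zeta$ for every $l$. So the error does not accumulate along the chain. Inverting $M^T$ on its first $b$ coordinates gives $\|d_l\|_\infty\le24b\Lambda\zeta$.

Next we turn these probabilities into equations for the TA's. Let $r^l=(r^l_0,\dots,r^l_b)$ be the TA's in block $l$. Exchanging the two parts in that block is a bijection between the events defining $P^+_{li}$ and $P^-_{li}$, so
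$$(Mr^l)_i=\ln(P^+_{li}/P^-_{li}).$$
By (12), $P^+_{li}+P^-_{li}\ge\eta/(3b)-3\zeta\ge\eta/(6b)$. The ratio $x=d_{li}/(P^+_{li}+P^-_{li})$ therefore satisfies
$$|x|\le144b^2\Lambda\zeta/\eta\le1/(3\Lambda).$$
Since $|\ln\frac{1+x}{1-x}|\le3|x|$ for $|x|\le\frac12$, we get $\|Mr^l\|_\infty\le1/\Lambda$.

The vector $r^l-r^l_0y$ has the same image under $M$ as $r^l$, and its coordinate 0 vanishes. So all its entries have absolute value at most 1, and
$$r^l_j\ge y_jr^l_0-1\ge y_j(r^l_0-1).$$
For $j=b$, the first inequality gives $r^{l+1}_0-1\ge gr^l_0-2\ge g(r^l_0-1)$. Hence $r^l_j\ge y_jg^{l-1}(r_v-1)$, which is (c). ■

### D. Proof of Proposition 1

*Mixing.* Fix $r\ge0$. We use canonical paths [13]. Join each IS to the empty set by deleting its links in a fixed order. For every IS $x'$ we have $\sum_{x\supseteq x'}\pi(x)\le Z\pi(x')$, because $x\setminus x'$ is an IS. By the Cauchy–Schwarz inequality,
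$$\operatorname{Var}_\pi f\le\sum_x\pi(x)(f(x)-f(\emptyset))^2\le KZ\sum_{x'}\sum_{k\in x'}\pi(x')\big(f(x')-f(x'\setminus k)\big)^2.$$
The double sum is the Dirichlet form, so the spectral gap is at least $1/(KZ)$.

As $\min\pi\ge1/Z$, the total variation distance to $\pi$ at time $t$ is at most $\min\{1,Ze^{-t/(KZ)}\}$. Integrating gives, for every initial state and every $T$,
$$\Big|E\int_0^TX_k(t)\,dt-Ts_k(r)\Big|\le KZ(1+\ln Z).\tag{13}$$

*Convergence.* This step follows the method of [1]. On $r\ge0$, define
$$\Phi(r)=\ln Z(r)-\lambda\cdot r-\sum_k\int_0^{r_k}h(x)\,dx.$$
This function is strictly convex. It tends to infinity with $\|r\|$, because the integrals grow at most logarithmically and
$$\lambda\cdot r\le(1-\epsilon)\max_xr\cdot x\le(1-\epsilon)\ln Z(r).\tag{14}$$
Its unique minimizer $r^*$ satisfies
$$s_k(r^*)\ge\lambda_k+h(r^*_k),\quad\text{with equality if }r_k^*>0.\tag{15}$$

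Algorithm A is a projected stochastic gradient method for $\Phi$ with bounded gradient estimates. Deterministically $r_k(i)=O(\ln\ln i)$, so by (13) the bias in period $i$ is at most $(\ln i)^{O(1)}/i$. With $D_i=\|r(i)-r^*\|^2$, convexity gives
$$E[D_i\mid\mathcal F_{i-1}]\le D_{i-1}-2\alpha(i)\big(\Phi(r(i-1))-\Phi(r^*)\big)+b_i,$$
where $b_i$ is deterministic and summable.

By the Robbins–Siegmund theorem [14], almost surely $D_i$ converges and the subtracted terms are summable. Since $\sum_i\alpha(i)=\infty$, a subsequence of $r(i)$ tends to $r^*$. Hence $D_i\to0$.

*Proof of (2).* The entropy of $\pi$ equals $\ln Z-r^*\cdot s(r^*)$ and is at most $K\ln2$. By (14) and (15), $r^*\cdot s(r^*)\le(1-\epsilon)\ln Z+Kc_h$. Combining these gives (2).

*Proof of (3).* Put $w=h(\ln Z)$, so that $s_k(r^*)\ge\lambda_k+w$. Divide time into windows of length
$$T=\lceil4KZ(1+\ln Z)/w\rceil.$$
Fix a link $k$. Let $U_n=Q_k(nT)$, and let $A_n$ and $S_n$ be its arrivals and active time in the next window.

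The TA converges to $r^*$, and its change within a window has a deterministic bound that tends to 0. Coupling with the chain frozen at $r^*$ and using (13), we find that almost surely, for all large $n$, the conditional mean of $A_n-S_n$ is at most $-wT/2$. Since $U_{n+1}\le(U_n-S_n)_++A_n$,
$$U_{n+1}^2\le U_n^2+2T^2-wTU_n+2U_n\xi_n$$
for all large $n$, where the $\xi_n$ are bounded martingale differences.

Let $V_n=\sum_{j\le n}U_j$. The increments of $U_j$ are bounded, so $\max_{j\le n}U_j=O(1+\sqrt{V_n})$. The martingale $\sum_{j\le n}U_j\xi_j$ thus has predictable variation $O(1+V_n^{3/2})$. By the martingale strong law it is $O(1+V_n^{0.9})$ almost surely.

Summing the last display gives $\limsup V_n/n\le2T/w$. Within a window the queue exceeds $U_n$ by at most $T$. Summing over the links gives $\overline Q\le3KT/w$, which implies (3).

*Proof of (4).* We use the cone decomposition of [10]. Let $x^*$ maximize $r^*\cdot x$. Then $r^*$ lies in the pointed cone
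$$\{p\ge0:\ p\cdot(x^*-x)\ge0\text{ for every IS }x\}.$$
The constraints have coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the extreme rays have integer generators with entries at most $K^{K/2}$. By Carathéodory's theorem, $r^*$ is a sum of at most $K$ terms $tp$, with $t>0$ and $p$ such a generator.

Fix one term and put $B=p\cdot x^*$. Then $1\le\max_kp_k\le B\le K^{K/2+1}$. If $p\cdot x<B$, integrality gives $r^*\cdot x\le r^*\cdot x^*-t$, so $\pi(x)\le e^{-t}$. Thus
$$p\cdot s(r^*)\ge B(1-2^Ke^{-t}).$$
On the support of $p$ we have $r_k^*\ge t>0$, so (15) gives
$$p\cdot s(r^*)\le(1-\epsilon)B+KB\,h_\gamma(t).$$
Together these yield $\epsilon\le2^Ke^{-t}+Kh_\gamma(t)\le2^{K+1}e^{-\gamma t}$, so $t\le\gamma^{-1}\ln(2^{K+1}/\epsilon)$. Summing over the terms in $\ln Z\le K\ln2+r^*\cdot x^*$ proves (4). ■

## References

[1] L. Jiang and J. Walrand, "Convergence and Stability of a Distributed CSMA Algorithm for Maximal Network Throughput," Technical Report UCB/EECS-2009-43, UC Berkeley, 2009.

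[2] L. Jiang and J. Walrand, "A Distributed CSMA Algorithm for Throughput and Utility Maximization in Wireless Networks," *Allerton Conference*, 2008.

[3] L. Jiang, D. Shah, J. Shin and J. Walrand, "Distributed Random Access Algorithm: Scheduling and Congestion Control," arXiv:0907.1266.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, 1992.

[5] N. Bouman, S. C. Borst and J. S. H. van Leeuwaarden, "Delay Performance and Mixing Times in Random-Access Networks," arXiv:1305.3774.

[6] A. Zocca, S. C. Borst, J. S. H. van Leeuwaarden and F. R. Nardi, "Delay performance in random-access grid networks," arXiv:1307.1532.

[7] L. Jiang, M. Leconte, J. Ni, R. Srikant and J. Walrand, "Fast Mixing of Parallel Glauber Dynamics and Low-Delay CSMA Scheduling," arXiv:1008.0227.

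[8] D. Shah, D. N. C. Tse and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Transactions on Information Theory*, 2011.

[9] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," *ACM Symposium on Theory of Computing*, 2014.

[10] D. Straszak and N. K. Vishnoi, "Maximum Entropy Distributions: Bit Complexity and Stability," arXiv:1711.02036.

[11] C. Franks and P. Reichenbach, "Barriers for recent methods in geodesic optimization," *Computational Complexity Conference*, 2021.

[12] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *Journal of Combinatorial Theory, Series A*, 79, 1997.

[13] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Annals of Applied Probability*, 1, 1991.

[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

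[15] V. Chvátal, "On certain polytopes associated with graphs," *Journal of Combinatorial Theory, Series B*, 18, 1975.
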